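# Square-Root and Logarithmic Delay near Capacity in Large Planar Coordinated Downlinks with Finite-Range Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the minimum mean delay of a planar downlink with $K$ links whose arrival rates lie $\epsilon$ below a boundary point of the capacity region. The links cover a square with bounded density, and interference has finite range and connects neighboring links. Fading is i.i.d. Rayleigh with an outage threshold, and the controller sees the current channel. Arrivals are independent, bounded and nondegenerate, and buffers and energy are unlimited.

With Shannon rates, at any boundary point that maximizes a weighted sum rate with comparable weights, the optimal delay is $\Theta(\epsilon^{-1/2}+1/(K\epsilon))$. With fixed-size packets, at the maximum sum throughput point with uniform tie-breaking, it is $\Theta(\log(1/\epsilon)+1/(K\epsilon))$. The constants are independent of $K$ and $\epsilon$. Large networks therefore escape the usual $1/\epsilon$ law, although each link interacts with only a bounded number of others. An explicit cluster-based policy attains both bounds for every user. In contrast, queue-blind policies have delay $\Omega(1/\epsilon)$ at every network size, and with Shannon rates so does MaxWeight.

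## I. Introduction

Base station (BS) coordination is usually designed for throughput, using channel state information (CSI) alone. Cui, Lau and Wu [1] argued that BS discontinuous transmission (BS-DTX) and user scheduling should also respond to the queues. They formulated the delay-optimal problem, and their performance guarantee is a strict improvement over a queue-blind randomized policy. This leaves open how much queue-aware coordination can gain in a large network.

A single queue with slack $\epsilon$ has delay of order $1/\epsilon$ [2]. Heavy-traffic theory for MaxWeight [3] and related policies fixes the network, lets $\epsilon\to0$, and studies the coefficient of $1/\epsilon$ [4]–[7]. The dependence of that coefficient on the size of a switched network is studied in [8]. Policies with size-independent delay are known for geometric interference graphs [9], [10], but they do not beat the order $1/\epsilon$. Large systems can do better when one server reaches all the queues [11], [12]. A cellular network has no such server.

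Square-root and logarithmic laws are known in a different problem, the tradeoff between delay and excess average power at a fixed load [13], [14]. There the transmitter can buy extra service with power. At the capacity boundary, extra service can only come from other links. Three difficulties arise.

- **Locality:** Service moves only between neighbors, so fluctuations must be balanced on every spatial scale. With Shannon rates, each transfer also loses throughput.
- **Correlated service:** The throughput-optimal on/off pattern solves a network-wide random optimization problem. Its spatial correlations are unknown.
- **Converse:** A lower bound must cover all policies without a description of the capacity region.

In this paper, we overcome these difficulties for planar networks with bounded density, finite-range and locally connected interference, and Rayleigh fading. At the operating points specified in Section III, the optimal delay has order $\epsilon^{-1/2}+1/(K\epsilon)$ with Shannon rates. It has order $\log(1/\epsilon)+1/(K\epsilon)$ with the fixed-size packets of [1]. With Shannon rates, MaxWeight misses the optimum by a factor at least of order $\min\{K,\epsilon^{-1/2}\}$. Unlike [1], we let the on/off decisions use the current CSI, and we put no price on grid power.

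Several ingredients have precedents. Balancing along a hierarchy of flows is used by Bansal and Feldheim [15] for graphical allocation. Spatial averaging of storage on grids is studied in [16]. Our comparison of bulk and boundary effects is that of Imry and Ma [17]. Our scalar feedback is modeled on the drift of Brownian motion conditioned to stay in an interval [18].

## II. System Models

### A. Network Architecture

A *link* is a BS–user pair with its own data queue. There are $K\ge2$ links, each with a position in $[0,n]^2$. The square is divided into $n^2$ unit *tiles*.

**Assumption 1 (Planar Layout).** Every tile contains between $1$ and $K_0$ links. Links that share a BS are within distance $R$.

As in [1], every BS can draw on the grid, so its battery does not restrict its actions.

### B. Physical Layer Model

Let $g_{kl}$ be the power received by user $k$ when link $l$ is active, in units of the noise power. The CSI is the matrix $H=(g_{kl})$.

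**Assumption 2 (Rayleigh Fading with Finite Range).** The matrices $H(t)$ are i.i.d. over slots. Their rows are independent, and $g_{kk}$ is independent of the rest of row $k$. Each $g_{kl}$ is exponential with mean $L_{kl}\le L_{\max}$, and $L_{kk}\ge L_{\min}>0$. For $k\ne l$, we have $L_{kl}=0$ if the links share a BS or are more than $R$ apart.

This covers single-antenna BSs with several users each. It also covers one user per cell with each BS zero-forcing toward a fixed set of $N_t-1$ other users, where nulled pairs have $L_{kl}=0$.

Two links *conflict* if they share a BS or if $\max\{L_{kl},L_{lk}\}\ge L_{\min}$.

**Assumption 3 (Local Connectivity).** Any two links in the same tile or in side-adjacent tiles are joined by a path of at most $R$ conflicts.

A pattern $p\in\{0,1\}^K$ specifies both BS-DTX and user scheduling. The SINR of link $k$ is
$$\rho_k=\frac{g_{kk}}{1+\sum_{l\ne k}p_lg_{kl}}.$$
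Fix a threshold $\delta>0$, below which a link delivers nothing. A pattern is *admissible* if no two active links share a BS and every active link has $\rho_k\ge\delta$. Switching a link off preserves admissibility and lowers no other SINR. We consider two rate models:

- **Adaptive rates:** $r_k(H,p)=p_k\log(1+\rho_k)$.
- **Fixed rates:** $r_k(H,p)=p_k$, as in [1].

Link $k$ is *in outage* if $g_{kk}<\delta$. Let $\bar r_k$ be its rate when it transmits alone, with $\bar r_k=0$ in outage. Then $r_k\le\bar r_k$, and $\bar r_k$ has exponential moments of every order.

### C. Bursty Source Model and Queue Dynamics

**Assumption 4 (Arrivals).** The arrivals $A_k(t)\in[0,A_{\max}]$ are i.i.d. over slots, independent across links and independent of the CSI. They have mean $\lambda_k$ and variance at least $v_{\min}>0$.

The queues start empty and evolve as
$$Q_k(t+1)=[Q_k(t)-r_k(t)]^++A_k(t).$$
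A *policy* chooses an admissible pattern from the past and from $H(t)$. It may randomize and may know all the statistics.

## III. Problem Formulation and Optimal Delay

For adaptive rates, fix weights $w\in[1,W]^K$. For fixed rates, take $w_k=W=1$. Define
$$F(H)=\max_{p\text{ admissible}}w\cdot r(H,p),\qquad \mu=\mathbb E\,r(H,p^*),$$
where $p^*$ is a uniformly chosen maximizer. No policy offers a mean weighted rate above $w\cdot\mu$, so $\mu$ is on the boundary of the capacity region. The load is
$$\lambda_k=\mu_k-\epsilon\quad\text{for all }k.$$

**Problem 1 (Delay-Optimal Control).** Find the infimum $D^*$ over all policies of
$$D=\frac1K\sum_kD_k,\qquad D_k=\limsup_{N\to\infty}\frac1N\sum_{t<N}\frac{\mathbb EQ_k(t)}{\lambda_k}.$$

The symbols $c,C,\epsilon_0$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $K_0,R,L_{\min},L_{\max},\delta,W,A_{\max},v_{\min}$. Assumption 4 gives $c\le\lambda_k\le C$. Put
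$$f(\epsilon)=\begin{cases}\epsilon^{-1/2}&\text{for adaptive rates},\\ \log(1/\epsilon)&\text{for fixed rates}.\end{cases}$$

**Theorem 1 (Optimal Delay).** Under Assumptions 1–4, at the load above, for every $K\ge2$ and $0<\epsilon\le\epsilon_0$,
$$c\Big(f(\epsilon)+\frac1{K\epsilon}\Big)\le D^*\le C\Big(f(\epsilon)+\frac1{K\epsilon}\Big).$$
One policy achieves the upper bound for every $D_k$.

*Proof:* Combine Theorem 2, with $n_c=\min\{n,\lfloor\epsilon^{-1/2}\rfloor\}$, and Theorem 3. ∎

**Remark 1 (Operating Points).** For adaptive rates, the theorem covers the sum-rate point. It also covers the proportionally fair point, whose weights are $w_k=1/\mu_k$ up to scaling. Indeed, silencing the links near $k$ and serving $k$ cannot improve on $p^*$, so $w_k\bar r_k\le\sum_lw_lr_l(H,p^*)$, summed over links within $R$ of $k$. Taking expectations gives $w_k\le C$, and $\mu_k\le C$ gives $w_k\ge c$.

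The hypotheses of Theorem 1 are in force for the rest of the paper.

## IV. Delay-aware Cluster-Based Solution

The policy starts from $p^*$ and modifies it on pairs of links that happen to be cut off from the others.

### A. Service Transfer between Neighbors

Put $a_0=1+W\log(1+\delta)$. For a conflict $e=\{k,l\}$, write $a=w_k\log(1+g_{kk})$ and $b=w_l\log(1+g_{ll})$.

**Definition 1 (Isolated Pair).** The event $\mathcal G_e$ occurs if:

1. every other link within $R$ of $k$ or $l$ is in outage;
2. $a,b\in[a_0,a_0+2]$;
3. when $k,l$ have different BSs, a designated one of $g_{kl},g_{lk}$ with mean at least $L_{\min}$ exceeds $e^{a_0+2}/\delta$.

On $\mathcal G_e$, at most one of $k,l$ can be active. Either can be activated without affecting any other link. Distinct pairs isolated in the same slot are more than $R$ apart, by condition 1.

A *flow* $J$ assigns numbers $J_{kl}=-J_{lk}$ to the conflicts. Its net inflow is $(\operatorname{div}J)_k=\sum_lJ_{kl}$. We obtain a pattern $p^J$ from $p^*$ as follows. Suppose $J_{kl}>0$, the pair is isolated, and $p^*$ activates $l$.

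- For adaptive rates, activate $k$ instead if $b-a<\tau$, where $\tau$ solves $\mathbb E[a;\,\mathcal G_e,\ 0<b-a<\tau]=J_{kl}$.
- For fixed rates, activate $k$ instead with probability $2J_{kl}/\Pr[\mathcal G_e]$.

**Lemma 1 (Cost of a Flow).** There is a constant $j_0>0$ such that, if $\|J\|_\infty\le j_0$, the rule $p^J$ is well defined and
$$\mathbb E\,w_kr_k(H,p^J)=w_k\mu_k+(\operatorname{div}J)_k-\ell_k(J),\qquad 0\le\ell_k(J)\le C\sum_lJ_{kl}^2 .$$
For fixed rates, $\ell_k(J)=0$.

*Proof:* See Appendix A. ∎

### B. Hierarchical Decomposition of a Cluster

Fix an integer $1\le n_c\le n$. Divide each side of the square into intervals with integer lengths in $[n_c,2n_c)$. The resulting rectangles are the *clusters*.

Split each cluster recursively across its longer side, as evenly as the tiles allow. On reaching a single tile, split off its links one at a time. This gives a binary tree whose nodes are sets of links. Put $\sigma_B=|B|^{-1/4}$. For a node $B$ with children $B',B''$, define
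$$d_B(z)=\frac1{|B'|}\sum_{k\in B'}z_k-\frac1{|B''|}\sum_{k\in B''}z_k,\qquad \phi_B=\frac{|B''|}{|B|}\mathbf 1_{B'}-\frac{|B'|}{|B|}\mathbf 1_{B''}.$$
Let $\mathcal T_k$ be the set of internal nodes that contain a link within $R^2$ of $k$.

**Lemma 2 (Tree of Flows).**

(a) $d_B(\phi_{\tilde B})=\mathbf 1\{B=\tilde B\}$. On each cluster, $z=\bar z+\sum_Bd_B(z)\phi_B$, where $\bar z$ is the cluster average.

(b) There is a flow $J^B$ with $\operatorname{div}J^B=\phi_B$ and $\|J^B\|_\infty\le C\sigma_B^{-2}$. It vanishes on the conflicts at $k$ unless $B\in\mathcal T_k$.

(c) $\sum_{B\in\mathcal T_k}\sigma_B\le C_T$ for a constant $C_T\ge1$, and $\sum_{B\in\mathcal T_k}\sigma_B^{-1}\le C\sqrt{n_c}$.

*Proof:* See Appendix A. ∎

The next lemma bounds service fluctuations without any decay of correlations in $p^*$.

**Lemma 3 (Fluctuations on Every Scale).** Let $\|J\|_\infty\le j_0$, and let $\xi_k$ be $w_k(A_k-r_k(H,p^J))$ minus its mean. For every node $B$ and every $u>0$,
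$$\mathbb E\exp\Big(u|B|^{-1/2}\Big|\sum_{k\in B}\xi_k\Big|\Big)\le C(u).$$
In particular, $\mathbb E\exp(|d_B(\xi)|/\sigma_B^2)\le C_1$ at every internal node, for a constant $C_1$.

*Proof:* See Appendix B. ∎

### C. Scalar Regulator

For $h,\gamma_0>0$, let $\gamma$ be the odd function with
$$\gamma(y)=\begin{cases}\min\{\gamma_0,\ h^{-1}\tan(y/h)\},&0\le y<\pi h/2,\\ \gamma_0,&y\ge\pi h/2.\end{cases}$$

**Lemma 4 (Confinement and Effort).** There is $\beta=\beta(C_1)$ such that the following holds for $\gamma_0\le\min\{1/6,1/\beta\}$, $h\ge h_0(C_1,\gamma_0)$ and $\sigma,\eta\in(0,1]$. Let $y(0)=0$ and
$$y(t+1)=y(t)-\beta\sigma^2\gamma(y(t))+\sigma\zeta(t).$$
Suppose that, conditionally on the past, $\mathbb E\zeta(t)=0$ and $\mathbb Ee^{|\zeta(t)|}\le C_1$. Then, for all $t$,
$$\mathbb E\max_{s\le t}\big(|y(s)|-\eta(t-s)\big)\le2h+C\log(2/\eta),\tag{1}$$
$$\mathbb E\max_{s\le t}\sum_{i=s}^{t-1}\Big(\gamma(y(i))^2-\frac{2\beta}{h^2}\Big)\le\sigma^{-2}\log\frac{Ch^2}{\sigma^2},\tag{2}$$
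where $C$ depends only on $C_1$ and $\gamma_0$.

*Proof:* See Appendix C. ∎

### D. The Policy and Its Performance

**Algorithm 1 (Hierarchical Service Balancing).**

- **Step 1 [Initialization]:** Each link sets a counter $Z_k(0)=0$.
- **Step 2 [Flow computation in the clusters]:** In slot $t$, compute $y_B(t)=d_B(Z(t))/\sigma_B$ and
$$J(t)=\beta\sum_B\sigma_B^3\,\gamma(y_B(t))\,J^B.$$
- **Step 3 [BS-DTX and scheduling]:** Use the pattern $p^{J(t)}$.
- **Step 4 [Counter update]:** Set
$$Z_k(t+1)=Z_k(t)+w_k\big(A_k(t)-r_k(t)+\epsilon\big)-\ell_k(J(t)),\tag{3}$$
and return to Step 2.

**Theorem 2 (Achievable Delay).** Let $\gamma_0$ be a sufficiently small constant. Take $h=h_0$ for fixed rates, and take $h$ to be a sufficiently large constant times $\epsilon^{-1/2}$ for adaptive rates. If $n_c\le\min\{n,\epsilon^{-1/2}\}$, then Algorithm 1 gives
$$D_k\le C\Big(f(\epsilon)+\frac1{n_c^2\epsilon}\Big)\quad\text{for every }k.$$

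*Proof:* See Appendix D. ∎

## V. Lower Bound Analysis

### A. Waste

Fix a policy with $D<\infty$. Let $x_k(t)=\min\{Q_k(t),r_k(t)\}$ be the departures, and define the *waste*
$$\Lambda(t)=F(H(t))-w\cdot x(t)\ge0.$$
Summing the queue dynamics gives
$$\sum_{t<N}\mathbb E\Lambda(t)=N\epsilon\sum_kw_k+\mathbb E\,w\cdot Q(N).$$
The last term is bounded along a subsequence of $N$, since $D<\infty$. Fix $T\ge1$, take $N$ sufficiently large in that subsequence, and let $t$ be uniform on $\{0,\dots,N-T\}$. Then
$$\mathbb E\sum_{i=t}^{t+T-1}\Lambda(i)\le2W\epsilon TK,\qquad\mathbb E\sum_kQ_k(t)\le CKD.\tag{4}$$
When $T=1$, we call $t$ a *typical time*.

### B. Arbitrary Policies

**Lemma 5 (Response to Random Weights).** Consider adaptive rates. Let $G$ be a standard Gaussian vector independent of $H$. For $0<\theta\le1$,
$$\mathbb E\max_{p\text{ admissible}}\sum_kw_k(1+\theta G_k)r_k(H,p)\le\mathbb EF(H)+CK\theta^2.$$

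*Proof:* See Appendix E. ∎

Fix a maximal matching $\mathcal M$ of the conflict graph. This graph is connected and has bounded degree, so $m=|\mathcal M|\ge cK$. Given numbers $\nu_k\in[1/V,V]$, put $\nabla_ez=\nu_kz_k-\nu_lz_l$ for $e=\{k,l\}\in\mathcal M$.

**Lemma 6 (Neighboring Queues Must Differ).** Consider adaptive rates and any policy with $D<\infty$. For $\epsilon\le\epsilon_0$ and a typical time $t$,
$$\mathbb E\,\#\{e\in\mathcal M:|\nabla_eQ(t)|\ge c\epsilon^{-1/2}\}\ge m/16.$$
Here $c$ and $\epsilon_0$ may also depend on $V$.

*Proof:* See Appendix F. ∎

**Theorem 3 (Converse).** Every policy has $D\ge c\big(f(\epsilon)+1/(K\epsilon)\big)$.

*Proof:* See Appendix G. ∎

### C. Baseline Policies

A policy is *queue-blind* if its offered rates are independent of the arrival processes. This includes randomized and CSI-only schemes of the kind used as baselines in [1]. A *MaxWeight-$\alpha$* policy maximizes $\sum_k\kappa_kQ_k^\alpha r_k$ in each slot, where $\alpha>0$ and $\kappa_k\in[1,W]$.

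**Theorem 4 (Delay of the Baselines).**

(a) In either rate model, every queue-blind policy has $D\ge c/\epsilon$.

(b) With adaptive rates, every MaxWeight-$\alpha$ policy has $D\ge c/\epsilon$, where $c$ and $\epsilon_0$ may also depend on $\alpha$.

Both bounds hold for all $K\ge2$ and $\epsilon\le\epsilon_0$.

*Proof:* See Appendix H. ∎

## VI. Results and Discussions

### A. Effect of Coordination

The queue-blind policy $p^*$ has delay $O(1/\epsilon)$ by Kingman's bound [2]. The gain from queue-aware coordination therefore has exact order $\min\{K,1/(\epsilon f(\epsilon))\}$. It grows linearly with the network size and then saturates. With adaptive rates, clusters of order $\epsilon^{-1/2}$ links already give the saturated gain.

### B. Performance of MaxWeight

The proof of Theorem 4(b) shows why MaxWeight gains nothing from size. Neighboring scaled queues must differ by order $\epsilon^{-1/2}$. MaxWeight wastes too much throughput unless their relative difference is $O(\sqrt\epsilon)$. Together these force queues of order $1/\epsilon$. This is consistent with the heavy-traffic workload optimality in [4], which assumes finitely many channel states and rate vectors.

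### C. Scope

The results are scaling laws. The constants can be poor, because isolated pairs can be rare. Algorithm 1 uses the statistics and the network-wide pattern $p^*$, and we make no claim about the cost of computing them. Infinite-range interference, Poisson layouts and the two-timescale restriction of [1] are not covered.

## VII. Summary

For planar Rayleigh downlinks satisfying Assumptions 1–4, we found the order of the optimal delay near the operating points of Section III, jointly in the network size and the slack. Local transfers of service reduce the large-network delay from $1/\epsilon$ to $\epsilon^{-1/2}$ with adaptive rates, and to $\log(1/\epsilon)$ with fixed rates. No policy improves on these orders.

## Appendix A: Proof of Lemmas 1 and 2

*Lemma 1.* By Assumption 2, the measure $\Pr[\mathcal G_e,(a,b)\in\cdot\,]$ has a density between $c$ and $C$ on $[a_0,a_0+2]^2$. Changes on different isolated pairs do not interact, so their effects add.

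For adaptive rates, $p^*$ activates the link with the larger of $a,b$. The function $\tau\mapsto\mathbb E[a;\mathcal G_e,0<b-a<\tau]$ is continuous, vanishes at $0$, and is at least $c\tau$ on $[0,1]$. So for small $J_{kl}$ there is a solution $\tau\le CJ_{kl}$. Link $k$ gains $J_{kl}$ in mean weighted rate. Link $l$ loses $J_{kl}$ plus
$$\mathbb E[b-a;\mathcal G_e,0<b-a<\tau]\le\tau J_{kl}\le CJ_{kl}^2,$$
where we used $a\ge1$.

For fixed rates, exchanging $k$ and $l$ is a bijection of the maximizers on $\mathcal G_e$. Thus $p^*$ picks each with probability $1/2$, and the rule transfers exactly $J_{kl}$. ∎

*Lemma 2.* The $\phi_B$ have zero sum and are constant on each child of $B$. This gives the first identity in (a). Telescoping the averages along the path from the cluster to a leaf gives the second.

All rectangles have aspect ratio at most $3$. A child rectangle has between $1/3$ and $2/3$ of its parent's tiles. Hence, after at most $K_0$ steps up from a leaf, the number of tiles grows geometrically. Since $\mathcal T_k$ lies in a bounded number of such chains and $|B|\le4K_0n_c^2$, (c) follows.

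For (b), choose one link of $B$ in each of its tiles, and collect the tile's values of $\phi_B$ there. The collected values are bounded by $K_0$ and sum to zero. Within each column, a vertical flow replaces them by their column average. All rows are then identical and have zero sum, so a horizontal flow clears them. Both flows are bounded by $C\sqrt{|B|}$. Finally, replace each hop by a conflict path from Assumption 3. These paths stay within $R^2$ of $B$, and each conflict lies on a bounded number of them. ∎

## Appendix B: Proof of Lemma 3

Call a random variable $Y$ *good* if $\mathbb E\exp(u|Y-\mathbb EY|/\sqrt{|B|})\le C(u)$ for every $u>0$. By Hölder's inequality, a sum of a bounded number of good variables is good. The weighted arrival total in $B$ is good by Hoeffding's lemma.

*The boundary.* Let $\partial B$ be the set of links of $B$ within $R$ of a link outside $B$. By planarity and the bounded aspect ratio, $|\partial B|\le C\sqrt{|B|}$. Jensen's inequality then shows that any variable bounded in absolute value by $C\sum_{k\in\partial B}\bar r_k$ is good.

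*The local optimum.* Let $F_B$ be the maximum of $w\cdot r$ over admissible patterns supported in $B$. We claim that
$$F_B-W\sum_{k\in\partial B}\bar r_k\ \le\ \sum_{k\in B}w_kr_k(H,p^*)\ \le\ F_B.\tag{5}$$
For the upper bound, switch off all links outside $B$. For the lower bound, take a pattern attaining $F_B$, switch off $\partial B$, and use $p^*$ outside $B$. This pattern is admissible, and the outside rates are at least those under $p^*$. Its weighted rate in $B$ is at least the left side of (5). Optimality of $p^*$ proves the claim.

The variable $F_B$ is a function of the independent rows indexed by $B$. Resampling row $k$ changes it by at most $W\max\{\bar r_k,\bar r_k'\}$, because link $k$ can be switched off. Its Doob martingale differences therefore satisfy $|\Delta_k|\le W(\bar r_k+\mathbb E\bar r_k)$. Hence
$$\mathbb E[e^{s\Delta_k}\mid\text{earlier rows}]\le e^{C(u)s^2}\quad\text{for }|s|\le u.$$
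Taking $s=\pm u/\sqrt{|B|}$ shows that $F_B$ is good. By (5), so is the weighted service of $p^*$ in $B$.

*The modification.* Pairs with exactly one link in $B$ contribute a boundary term. A pair inside $B$ contributes zero for fixed rates. For adaptive rates it contributes $-|a-b|$ when switched and zero otherwise, which is a bounded function of the rows within $R$ of the pair. These contributions split into a bounded number of independent families, and each family has a good sum.

This proves the first claim. The second follows because both children of $B$ have at least $c|B|$ links. ∎

## Appendix C: Proof of Lemma 4

Let $\psi(y)=\exp\int_0^y\gamma$ and $q(y)=\gamma(y)^2+h^{-2}$. Then
$$\psi(y)\ge\max\{1,e^{\gamma_0(|y|-2h)}\}.$$
Almost everywhere, $0\le\gamma'\le q$. It follows that $|q'|\le2\gamma_0q$ and $\psi''\le2q\psi$, so
$$\psi''(y+z)\le2q(y)\psi(y)e^{3\gamma_0|z|}.$$
Taylor's formula gives
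$$\psi(y+\Delta)\le\psi(y)\big[1+\gamma(y)\Delta+q(y)\Delta^2e^{3\gamma_0|\Delta|}\big].$$

The increment $\Delta=y(t+1)-y(t)$ satisfies $|\Delta|\le\sigma(1+|\zeta(t)|)$, since $\beta\gamma_0\le1$. As $3\gamma_0\le1/2$, its conditional law satisfies $\mathbb E[\Delta^2e^{3\gamma_0|\Delta|}]\le C_2\sigma^2$, with $C_2$ depending only on $C_1$. Set $\beta=C_2+1$. Then
$$\mathbb E[\psi(y(t+1))\mid\text{past}]\le\psi(y(t))\Big[1+\sigma^2\Big(\frac\beta{h^2}-\gamma(y(t))^2\Big)\Big].\tag{6}$$

Take $h_0=\sqrt{2\beta}/\gamma_0$, and put $\vartheta=\beta\sigma^2/h^2<1$. Where $\gamma(y)^2<2\beta/h^2$, the cap $\gamma_0$ is inactive, so $\psi(y)=1/\cos(y/h)\le\sqrt{1+2\beta}$. The right side of (6) is therefore always at most $(1-\vartheta)\psi(y(t))+2\vartheta\sqrt{1+2\beta}$. By induction,
$$\mathbb E\psi(y(t))\le2\sqrt{1+2\beta}.\tag{7}$$

By (7),
$$\sum_{s\le t}\mathbb E\exp\big(\gamma_0(|y(s)|-2h-\eta(t-s))\big)\le C/\eta.$$
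Bounding the maximum by the sum and applying Jensen's inequality gives (1).

By (6), for $t\ge s$ the process
$$\psi(y(t))\exp\Big(\sigma^2\sum_{i=s}^{t-1}\big(\gamma(y(i))^2-\beta h^{-2}\big)\Big)$$
is a supermartingale. With $\psi\ge1$ and (7), this gives
$$\mathbb E\exp\Big(\sigma^2\sum_{i=s}^{t-1}\big(\gamma(y(i))^2-2\beta h^{-2}\big)\Big)\le Ce^{-\vartheta(t-s)}.$$
Summing over $s$ and applying Jensen's inequality gives (2). ∎

## Appendix D: Proof of Theorem 2

Lemma 3 fixes $C_1$, and Lemma 4 then fixes $\beta$. By Lemma 2,
$$|J_{kl}(t)|\le C\beta\sum_{B\in\mathcal T_k}\sigma_B|\gamma(y_B(t))|\le C\beta C_T\gamma_0.$$
Choose $\gamma_0\le\min\{1/6,1/\beta\}$ so that this is at most $j_0$. The policy is then well defined. Lemma 1 and the Cauchy–Schwarz inequality give
$$\ell_k(J(t))\le C_3\sum_{B\in\mathcal T_k}\sigma_B\gamma(y_B(t))^2.\tag{8}$$

By (3) and Lemma 1,
$$Z(t+1)-Z(t)=\xi(t)-\beta\sum_B\sigma_B^3\gamma(y_B(t))\phi_B,$$
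where $\xi(t)$ is centered and satisfies Lemma 3 conditionally on the past. Applying $d_B/\sigma_B$ shows that $y_B$ satisfies Lemma 4 with $\sigma=\sigma_B$ and $\zeta=d_B(\xi)/\sigma_B^2$. Each cluster average $\bar Z$ is a martingale whose increments have conditional variance at most $C/n_c^2$.

Induction on the queue recursion gives
$$Q_k(t)\le A_{\max}+\max_{s\le t}\sum_{i=s}^{t-1}(A_k(i)-r_k(i)).$$
Using (3), $w_k\ge1$ and Lemma 2(a), we obtain $Q_k(t)\le A_{\max}+U_1(t)+U_2(t)+U_3(t)$, where
$$U_1(t)=\max_{s\le t}\Big[\bar Z(t)-\bar Z(s)-\frac\epsilon3(t-s)\Big],$$
$$U_2(t)=\max_{s\le t}\Big[\sum_{B\ni k}\sigma_B\big(|y_B(t)|+|y_B(s)|\big)-\frac\epsilon3(t-s)\Big],$$
$$U_3(t)=\max_{s\le t}\sum_{i=s}^{t-1}\Big(\ell_k(J(i))-\frac\epsilon3\Big).$$

*The cluster average.* We have $U_1(t+1)=[U_1(t)+\bar Z(t+1)-\bar Z(t)-\epsilon/3]^+$. Squaring gives
$$\mathbb EU_1(t+1)^2\le\mathbb EU_1(t)^2-\tfrac{2\epsilon}3\mathbb EU_1(t)+C/n_c^2+\epsilon^2.$$
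So the time average of $\mathbb EU_1$ is at most $C/(n_c^2\epsilon)$.

*The imbalances.* Apply (1) with $\eta=\epsilon/(3C_T)$, and sum with weights $\sigma_B$. This gives $\mathbb EU_2(t)\le C(h+\log(1/\epsilon))\le Cf(\epsilon)$.

*The loss.* For fixed rates, $U_3=0$. For adaptive rates, take $h\ge h_0$ with $h^2\ge6\beta C_3C_T/\epsilon$. Then (8), (2) and Lemma 2(c) give
$$\mathbb EU_3(t)\le C_3\sum_{B\in\mathcal T_k}\sigma_B^{-1}\log\frac{Ch^2}{\sigma_B^2}\le C\sqrt{n_c}\,\log\frac1\epsilon\le C\epsilon^{-1/2}.$$

Adding the three bounds proves the theorem. ∎

## Appendix E: Proof of Lemma 5

Replace $\theta G_k$ by $u_k=\theta G_k\mathbf 1\{|\theta G_k|\le1/2\}$. Since $\mathbb E|\theta G_k-u_k|\le2\theta^2$, this changes the expectation by at most $CK\theta^2$. Now introduce the $u_k$ one at a time. It suffices to show that each step adds at most $C\theta^2$.

Before step $k$, the weight vector $v$ has $v_k=w_k$ and all entries at least $1/2$. Let $p$ be a maximizer for $v$, chosen independently of $u_k$. Let $p'$ be a maximizer after the step, and put $\tau=w_k|u_k|$. The increase in the maximum is at most
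$$w_ku_kr_k(H,p)+\tau\bar r_k\mathbf 1\{r_k(H,p')\ne r_k(H,p)\}.\tag{9}$$
The first term has mean zero. Optimality of $p$ and $p'$ also gives
$$0\le v\cdot r(H,p)-v\cdot r(H,p')\le\tau\bar r_k.$$

For a link $z$, define
$$\Gamma_z=\max_{p_z=1}v\cdot r-\max_{p_z=0}v\cdot r,$$
where the maxima are over admissible patterns and an empty maximum is $-\infty$. If the indicator in (9) equals one, then $p$ and $p'$ differ at some $z$ within $R$ of $k$. For that link, $|\Gamma_z|\le\tau\bar r_k$. It is therefore enough to prove, for fixed $v$ and $\tau$, that
$$\mathbb E\big[\bar r_k\mathbf 1\{|\Gamma_z|\le\tau\bar r_k\}\big]\le C\tau.\tag{10}$$

Condition on all gains except $g=g_{zz}$, and put $I=1+\sum_{l\ne z}g_{zl}$. Raising $g$ preserves admissibility and does not affect patterns with $p_z=0$. So whenever $\Gamma_z(g)$ is finite and $g'>g$,
$$\Gamma_z(g')-\Gamma_z(g)\ge\frac{g'-g}{2(I+g')}.$$
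For $g\in[j,j+1)$, we have $\bar r_k\le b_j:=j+1+\bar r_k\mathbf 1\{z\ne k\}$, and $b_j$ does not depend on $g$. The part of this interval on which $|\Gamma_z|\le\tau b_j$ has length at most $4\tau b_j(I+j+1)$. The density of $g$ there is at most $Ce^{-j/L_{\max}}$. The left side of (10) is thus at most
$$C\tau\sum_{j\ge0}e^{-j/L_{\max}}\,\mathbb E[b_j^2(I+j+1)]\le C\tau.\qquad∎$$

## Appendix F: Proof of Lemma 6

We show that the service vectors with small waste are too few to track the arrivals, even for a controller that knows the future.

We use Sudakov's inequality [19, Section 7.4]. It states that a finite set $\mathcal S\subset\mathbb R^K$ can be covered by at most
$$\exp\Big(C_S\,\varrho^{-2}\big(\mathbb E\max_{S\in\mathcal S}G\cdot S\big)^2\Big)$$
Euclidean balls of radius $\varrho$, where $C_S$ is an absolute constant.

Let $\omega,\eta>0$ be small constants chosen below, and put $T=\lfloor\eta/\epsilon\rfloor$. Take the window $[t,t+T)$ of (4), and put $\bar\Lambda=16W\epsilon TK$.

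*Step 1: Covering the service vectors.* Given the CSI in the window, let $\mathcal S$ be the set of vectors $S=\sum_ir(H(i),p(i))$ over all admissible sequences with
$$\sum_i\big[F(H(i))-w\cdot r(H(i),p(i))\big]\le\bar\Lambda.$$
For $S\in\mathcal S$,
$$\theta\sum_kG_kw_kS_k\le\bar\Lambda+\sum_i\Big[\max_p\sum_kw_k(1+\theta G_k)r_k(H(i),p)-F(H(i))\Big].$$
Lemma 5 with $\theta=\sqrt\epsilon$ gives
$$\mathbb E\max_{S\in\mathcal S}\sum_kG_kw_kS_k\le C\sqrt\epsilon\,TK.$$
The expectation over $G$ alone is nonnegative. By Markov's inequality, it is at most $8C\sqrt\epsilon\,TK$ with probability at least $7/8$ over the CSI. On that event, Sudakov's inequality and $w_k\ge1$ give a cover of $\mathcal S$ by at most $\exp(C\eta K/\omega^2)$ balls of radius $\omega\sqrt{TK}$. The centers depend only on the CSI.

*Step 2: The arrivals avoid every center.* Let $\bar A$ be the vector of total arrivals in the window. Put $M=16V(K/m)\,\omega\sqrt T$, and recall that $K/m\le C$. The variables $\nabla_e\bar A$, $e\in\mathcal M$, are independent of each other and of the CSI. Once $T\ge\omega^{-2}$, the Berry–Esseen theorem shows that each lies in a given interval of length $2M$ with probability at most $C\omega$.

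For a center $S^\circ$, the probability that $|\nabla_e(\bar A-S^\circ)|\le M$ on at least $m/2$ edges is therefore at most $2^m(C\omega)^{m/2}$. Choose $\omega$ to make this at most $e^{-4m}$. Then choose $\eta$ so that there are at most $e^m$ centers. Except with probability $e^{-3m}<1/8$, every center has at least $m/2$ edges with
$$|\nabla_e(\bar A-S^\circ)|>M.$$

*Step 3: The actual departures.* By (4), the waste in the window is at most $\bar\Lambda$ with probability at least $7/8$. In that case the offered service belongs to $\mathcal S$. The unused service has total at most $\bar\Lambda$, which is at most $\omega\sqrt TK$ for small $\epsilon$. The vector $\bar x$ of total departures thus satisfies $\|\bar x-S^\circ\|_1\le2\omega\sqrt TK$ for some center. Hence $|\nabla_e(\bar x-S^\circ)|>M/2$ on at most $m/4$ edges.

All three events occur with probability at least $5/8$. Since $Q(t+T)-Q(t)=\bar A-\bar x$, at least $m/4$ edges then satisfy
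$$|\nabla_eQ(t+T)-\nabla_eQ(t)|\ge M/2.$$
Each such edge has $|\nabla_eQ|\ge M/4\ge c\epsilon^{-1/2}$ at one of the two times. The laws of $t$ and $t+T$ are within $o(1)$ in total variation of that of a typical time, as $N\to\infty$. The expected count at a typical time is therefore at least $(5/64-o(1))m\ge m/16$. ∎

## Appendix G: Proof of Theorem 3

We may assume $D<\infty$.

*Adaptive rates.* Lemma 6 with $\nu_k=1$, together with (4), gives $D\ge c\epsilon^{-1/2}$.

*Fixed rates.* Call a link *alone* in a slot if it is not in outage but every other link within $R$ is. This has probability at least a constant $q_0>0$. All such links can be added to any admissible pattern, so
$$\Lambda(i)\ge\sum_{k\text{ alone}}(1-x_k(i)).$$
The event that $k$ is alone throughout $[t,t+T)$ is independent of $Q_k(t)$ and of its arrivals $\bar A_k$ in that window. On this event, its contribution to the waste is at least $[T-Q_k(t)-\bar A_k]^+$.

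Outage gives $\lambda_k\le\mu_k\le1-c_0$ for a constant $c_0>0$. By (4),
$$2\epsilon TK\ge q_0^TK(c_0T-CD).$$
Take $T=\lceil(CD+1)/c_0\rceil$. Then $q_0^T\le2\epsilon T\le2^{T+1}\epsilon$. This gives $T\ge c\log(1/\epsilon)$, and hence $D\ge c\log(1/\epsilon)$ for small $\epsilon$.

*The term $1/(K\epsilon)$.* Let $Y$ be a sum of $j$ independent centered variables, each bounded by a constant and with variance at least $v_{\min}$. Then $\mathbb EY^4\le Cj^2$, so Hölder's inequality gives
$$\mathbb EY^+=\tfrac12\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{2(\mathbb EY^4)^{1/2}}\ge c_1\sqrt j.\tag{11}$$
For every $t$ and $T$,
$$w\cdot Q(t+T)\ge\Big[\sum_{i=t}^{t+T-1}\big(w\cdot A(i)-F(H(i))\big)\Big]^+.$$
Jensen's inequality over the CSI and (11) give
$$\mathbb E\,w\cdot Q(t+T)\ge c_1\sqrt{TK}-W\epsilon TK.$$
Put $T=\lfloor c_1^2/(4W^2\epsilon^2K)\rfloor$. If $T\ge1$, the right side is at least $c/\epsilon$, so $D\ge c/(K\epsilon)$. Otherwise $1/(K\epsilon)\le C\epsilon\le Cf(\epsilon)$, and the earlier bounds suffice. ∎

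## Appendix H: Proof of Theorem 4

(a) In any window $[t,t+T)$, let $s_k$ be the expected offered service of link $k$ minus $\lambda_kT$. The offered service is independent of the arrivals. Jensen's inequality and (11) therefore give both
$$\mathbb EQ_k(t+T)\ge c_1\sqrt T-s_k^+\qquad\text{and}\qquad\mathbb EQ_k(t+T)\ge(-s_k)^+.$$
Add these two bounds and use $\sum_kw_ks_k\le\epsilon T\sum_kw_k$. We obtain
$$2\,\mathbb E\,w\cdot Q(t+T)\ge(c_1\sqrt T-\epsilon T)\sum_kw_k.$$
The choice $T=\lfloor c_1^2/(4\epsilon^2)\rfloor$ proves (a).

(b) Assume $D<\infty$, and put $\nu_k=(\kappa_k/w_k)^{1/\alpha}$. For $e=\{k,l\}\in\mathcal M$ with $\nu_kQ_k>\nu_lQ_l$, define
$$s_e=\frac{|\nabla_eQ|}{\nu_kQ_k}\in(0,1].$$
Put $s_e=0$ when the two values are equal.

On $\mathcal G_e$, MaxWeight compares $(\nu_kQ_k)^\alpha a$ with $(\nu_lQ_l)^\alpha b$. Since $a\ge1$ and $(1-s_e)^\alpha\le1/(1+\alpha s_e)$, it activates $k$ whenever $0<b-a<\alpha s_e$. Activating $l$ instead would increase $w\cdot r$ by $b-a$, and these increases add over isolated pairs.

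The CSI $H(t)$ is independent of $Q(t)$. The density bound in Appendix A thus gives
$$\mathbb E[\Lambda(t)\mid Q(t)]\ge c\sum_{e\in\mathcal M}s_e^2.$$
At a typical time, (4) yields $\mathbb E\sum_es_e^2\le C\epsilon K$. By Markov's inequality, for a large constant $C'$, the expected number of edges with $s_e>C'\sqrt\epsilon$ is at most $m/32$.

By Lemma 6, the expected number of edges with both $|\nabla_eQ|\ge c\epsilon^{-1/2}$ and $s_e\le C'\sqrt\epsilon$ is at least $m/32$. On each such edge, the larger scaled queue equals $|\nabla_eQ|/s_e\ge c/\epsilon$. The edges are disjoint and $m\ge cK$, so (4) gives $D\ge c/\epsilon$. ∎

## References

[1] Y. Cui, V. K. N. Lau and Y. Wu, "Delay-aware BS discontinuous transmission control and user scheduling for energy harvesting downlink coordinated MIMO systems," arXiv:1204.0199, 2012.

[2] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, 1962.

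[3] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, 1992.

[4] A. L. Stolyar, "MaxWeight scheduling in a generalized switch: State space collapse and workload minimization in heavy traffic," *Ann. Appl. Probab.*, 2004.

[5] A. Eryilmaz and R. Srikant, "Asymptotically tight steady-state queue length bounds implied by drift conditions," *Queueing Systems*, 2012.

[6] D. Hurtado-Lange, S. M. Varma and S. T. Maguluri, "Logarithmic heavy traffic error bounds in generalized switch and load balancing systems," arXiv:2003.07821.

[7] R. Xie, Z. Scully, R. Righter and I. Grosof, "Optimal scheduling in generalized switch in heavy traffic," arXiv:2609.17735.

[8] D. Shah, N. S. Walton and Y. Zhong, "Optimal queue-size scaling in switched networks," arXiv:1110.4697.

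[9] K. Jung and D. Shah, "Low delay scheduling in wireless network," *Proc. IEEE ISIT*, 2007.

[10] M. Lotfinezhad and P. Marbach, "Throughput-optimal random access with order-optimal delay," *Proc. IEEE INFOCOM*, 2011.

[11] M. J. Neely, "Order optimal delay for opportunistic scheduling in multi-user wireless uplinks and downlinks," *IEEE/ACM Trans. Netw.*, 2008.

[12] J. N. Tsitsiklis and K. Xu, "On the power of (even a little) resource pooling," *Stochastic Systems*, 2012.

[13] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, 2002.

[14] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, 2007.

[15] N. Bansal and O. N. Feldheim, "The power of two choices in graphical allocation," *Proc. ACM STOC*, 2022.

[16] Y. Kanoria, A. Montanari, D. Tse and B. Zhang, "Distributed storage for intermittent energy sources: Control design and performance limits," *Proc. Allerton*, 2011.

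[17] Y. Imry and S.-K. Ma, "Random-field instability of the ordered state of continuous symmetry," *Phys. Rev. Lett.*, 1975.

[18] F. B. Knight, "Brownian local times and taboo processes," *Trans. Amer. Math. Soc.*, 1969.

[19] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
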